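\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\title{Two Segments per Microstate: Asymptotic Error and Optimality of Trajectory Reweighting for Diffuse Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Trajectory reweighting estimates a steady state from short, unconverged simulations. It is usually justified by assuming many transitions from each microstate. Here, we determine its accuracy when each of $M\to\infty$ microstates contributes only a bounded number of independent segments. We consider Markov chains, reversible or not, with transition probabilities $O(1/M)$, stationary probabilities of order $1/M$, and relaxation time $o(M)$, and observables that fluctuate on the relaxation time scale. With at least two segments per microstate, we prove that averages computed from the RiteWeight fixed point, which is the stationary vector of the empirical transition matrix, obey a central limit theorem at the Monte Carlo rate. The classical variance formula must be corrected: the inverse $C^{-1}$ of the diagonal matrix of counts becomes $(C-P)^{-1}$, where $P$ is the true transition matrix. We then prove a local minimax lower bound with the same constant, valid for all estimators. With one segment per microstate, no estimator attains the Monte Carlo rate in this minimax sense. For equal counts and a uniform steady state, $N$ segments are asymptotically worth $N-M$ steps of a stationary trajectory. In an example with a barrier, the correction is exponentially large in the barrier height.

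\section*{Significance}
A Markov state model with few states has discretization bias, and a model with many states has poorly estimated transition probabilities. For the class of chains studied here, the second difficulty has an exactly computable price. Steady-state populations and fluxes remain accurate even though no row of the transition matrix is close to the truth, and no regularization can lower the worst-case error to leading order.

\section{Introduction}

Molecular simulations often produce many short trajectories whose starting points do not follow the steady state. The RiteWeight algorithm of Kania, Webber, Simpson, Aristoff, and Zuckerman \cite{kania} corrects such data by reweighting randomly chosen clusters; see also \cite{revisited}. Those authors identify the fixed point as the stationary vector of the empirical transition matrix on microstates. Their argument that this vector is close to the true steady state requires high transition counts, and they single out sparse data as the main remaining task.

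At the microstate level, sparse data is the typical case. The synthetic Trp-cage experiment in \cite{kania} has about five transitions per microstate. When a microstate has many possible successors, five samples say very little about its row of the transition matrix. It is then unclear whether the fixed point is accurate, whether another method could do better, and how little data is too little.

Standard error analysis linearizes around the true transition matrix \cite{anderson,singhal}. This approach gives the variances used to allocate simulations and to study rare event prediction \cite{singhal,cheng}, and the same first-order expression is the efficiency bound in off-policy evaluation \cite{kallus}. These results hold the dynamics fixed as the sample grows. Sharp finite-sample bounds for the empirical model \cite{li} require a growing number of samples per state.

Sparse transition matrices have been studied in probability theory, where the mixing and stationary weights of several random digraph models are understood \cite{abp,bcs}. The closest work is by Bordenave, Coste, and Nadakuditi \cite{bcn}. They compute limiting overlaps between the eigenvectors of a low-rank matrix and those of a sparse sample, using a geometric series of the type that appears below. In statistics, variance inflation from a bounded number of matches \cite{abadie} and higher-order corrections to linearized estimators \cite{robins,kong} are familiar. We know of no earlier result that gives the fluctuations of steady-state averages for general $P$ at bounded counts, or the optimal constant among all estimators.

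This report establishes both for diffuse chains. The central limit theorem adapts the characteristic polynomial method of \cite{bcg,coste} to multinomial rows and slowly relaxing dynamics. The lower bound combines the van Trees argument \cite{gill}, higher-order scores \cite{bhatt}, and Stein's integration by parts \cite{stein}. Its new ingredient is a hierarchy of hidden labels that recovers every term of the variance series with its exact coefficient.

\section{RiteWeight with sparse data}

We write $x,y,z$ for microstates, $P$ for the $M\times M$ transition matrix at the chosen lag time, and $\pi$ for its stationary row vector. The target is the average of a segment observable $f$,
\[
\theta=\sum_{x,y}\pi_xP_{xy}f(x,y).
\]
Populations and net fluxes have this form, and so does the reciprocal mean first-passage time for a source-sink chain.

\subsection{The estimator}

\begin{enumerate}
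\item From each microstate $x$, generate $c_x$ independent segments. Call the segments $(X_i,Y_i)$, $i=1,\dots,N$, where $N=\sum_xc_x$.
\item Let $\hat P_{xy}$ be the fraction of the segments from $x$ that end at $y$.
\item Find a probability vector $\hat\pi$ with $\hat\pi\hat P=\hat\pi$, and set $w_i=\hat\pi_{X_i}/c_{X_i}$.
\item Report $\hat\theta=\sum_iw_if(X_i,Y_i)$.
\end{enumerate}

The weights in step 3, some of which may be zero, are the ones identified in \cite{kania} as the RiteWeight fixed point for uniform initial weights. They also describe the finest possible Markov state model. Our results concern these weights, however they are computed. We do not analyze the convergence of the iteration.

\subsection{Analysis of the sampling error}

Set $\bar f(x)=\sum_yP_{xy}f(x,y)$, let $g$ solve the Poisson equation $(I-P)g=\bar f-\theta$ with $\pi g=0$, and define
\[
H(x,y)=f(x,y)+g(y)-g(x)-\theta,\qquad v_x=\sum_yP_{xy}H(x,y)^2,\qquad \sigma^2=\sum_x\pi_xv_x .
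\]
Then $\sum_yP_{xy}H(x,y)=0$, and the average of $f$ over a stationary trajectory of $n$ steps has asymptotic variance $\sigma^2/n$. With $C=\diag(c_x)$ and $Q=C^{-1}P$, the central quantity of this report is
\begin{equation}\label{eq:V}
V=\sum_x\pi_x^2\,\bigl[(C-P)^{-1}v\bigr]_x=\sum_{m=0}^\infty V_m,
\qquad V_m=\sum_x\pi_x^2\,\bigl[Q^mC^{-1}v\bigr]_x .
\end{equation}
The first term $V_0=\sum_x\pi_x^2v_x/c_x$ is the classical variance. The term $V_m$ accounts for noise passed along $m+1$ segments that happen to fit end to end.

The appendix proves three theorems in the limit $M\to\infty$ with bounded counts. They assume that $P_{xy}=O(1/M)$, that $\pi_x$ has order $1/M$, that the chain relaxes in time $O(T)$ with $T=o(M)$, and that $\sigma^2$ has order $T$ for the suitably normalized observable. No smoothness, low rank, or detailed balance is needed.

\emph{Two segments suffice.} If every $c_x\geq2$, then
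\[
(\hat\theta-\theta)/\sqrt V\ \Longrightarrow\ \mathcal N(0,1),
\]
and $V$ has the Monte Carlo order $\sigma^2/N$ (Theorem~\ref{thm:clt}). This happens although the total variation distance between each row of $\hat P$ and the same row of $P$ tends to one.

\emph{No estimator does better.} Suppose that all entries of $P$ are known in advance up to an arbitrarily small fixed relative error. The worst-case mean squared error of every estimator is still at least $(1-o(1))V$. Under truncated squared loss, the fixed point attains this constant (Theorems~\ref{thm:lower} and~\ref{thm:opt}).

\emph{One segment does not suffice.} If every $c_x=1$, or if $N\leq M$ starting points are drawn uniformly with $N$ of order $M$, the series in \eqref{eq:V} diverges. No estimator then has worst-case mean squared error $O(\sigma^2/N)$ (Theorem~\ref{thm:opt}).

\section{Test systems}

Two solvable systems illustrate the theorems. Both satisfy the assumptions in the appendix.

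\emph{Two wells.} The microstates form two equal wells. At each step, the chain changes wells with probability $1/T$, where $2\leq T=o(M)$, and lands uniformly in the resulting well. The observable is either the indicator of the first well or $T$ times the indicator of a transition from the first well to the second. In both cases $\theta=1/2$ and $\sigma^2=(T-1)/4$.

\emph{A ladder.} There are levels $0,\dots,L$ with $n$ microstates each. From a level $l<L$, the chain climbs one level with probability $p\leq1/4$ and otherwise returns to level $0$. From level $L$ it returns to level $0$. It always lands uniformly within a level. The observable is the indicator of a transition into level $L$. Here $L$ and $p$ are fixed, $T=1$, and $n\to\infty$.

\section{Results}

\subsection{Each microstate costs one segment}

Suppose that $c_x=1+(N-M)\pi_x$, so that each microstate receives one segment and the others are allocated according to the steady state. Then $[\pi(C-P)]_x=(N-M)\pi_x^2$, and \eqref{eq:V} reduces to
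\[
V=\frac{\sigma^2}{N-M}.
\]
This includes equal counts whenever $\pi$ is uniform. For the two wells with equal counts, the population and the flux both have asymptotic relative variance $(T-1)/(N-M)$. At two segments per microstate, this is twice the classical prediction.

\subsection{Barriers magnify the cost}

Consider the ladder with $c\geq2$ segments per microstate. Level $l$ has stationary mass $ap^l$ for some $a\leq1$, and $\theta=ap^L$. From level $l<L$, the two possible values of $H$ differ by $p^{L-l-1}-\theta\tau_{l+1}$, where $\tau_{l+1}\leq2$ is the mean time to reach level $0$ from level $l+1$. Hence $v$ lies between $\frac3{16}p^{2(L-l)-1}$ and $p^{2(L-l)-1}$ on level $l$, and it vanishes on level $L$. Keeping only the direct climb in $V_{L-1}$ gives
\[
V_0\leq\frac{a^2Lp^{2L-1}}{cn},\qquad V_{L-1}\geq\frac{3a^2}{16n}\Bigl(\frac pc\Bigr)^L,\qquad
\frac V{V_0}\geq\frac3{16L}\,(cp)^{-(L-1)} .
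\]
When $cp<1$, the classical formula understates the best achievable error by a factor exponential in $L$. The value $cp=1$ is also the critical branching number in multilevel splitting \cite{glasserman}.

A local rule prevents this loss. Suppose that $c_x\geq2\pi_x/\pi_y$ whenever $P_{xy}>0$. Then $\sum_x\pi_x^2Q_{xy}\leq\pi_y^2/2$, so $V_{m+1}\leq V_m/2$ and $V\leq2V_0$. In words, the count at a microstate should be twice the largest ratio of stationary probabilities that can be climbed in one lag time.

\section{Discussion and conclusions}

For diffuse chains, the RiteWeight fixed point does not need high transition counts. Its error is larger than linearization predicts, but the excess cannot be removed. Smoothing or coarse clustering can improve the leading-order worst-case error only through structural knowledge that goes beyond knowing each transition probability to a small relative error.

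The analysis has limits. It is asymptotic, and it excludes nearest-neighbor dynamics and stationary weights whose ratios grow with $M$. The central limit theorem requires two segments from every microstate. The lower bound concerns independent segments with starting points chosen in advance. It does not apply when segments continue from earlier endpoints, as in a single long trajectory. Data that mixes continuation with fresh starts, including the Trp-cage data in \cite{kania}, is the natural next case.

\appendix
\section{Appendix: Analysis of the sampling error}

\subsection{Assumptions and theorems}

We consider a sequence of problems with $M\to\infty$. The constant $K\geq2$ is fixed. The chain, the observable, the design, and the time scale $T$ may all depend on $M$.

\begin{definition}[Sampling designs]
In an \emph{independent design}, the segments $(X_i,Y_i)$ are independent with laws $\rho_i(x)P_{xy}$. The starting laws $\rho_i$ are prescribed, and the expected counts $c_x=\sum_i\rho_i(x)$ lie in $[1/K,K]$. A \emph{fixed design} is the special case in which each $\rho_i$ is a point mass and $2\leq c_x\leq K$.
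\end{definition}

\begin{assumption}[Diffuse dynamics]\label{a:chain}
The time scale satisfies $1\leq T=o(M)$. The matrix $P$ is irreducible, and with $Z=(I-P+\one\pi)^{-1}$,
\[
P_{xy}\leq\frac KM,\qquad \pi_x\geq\frac1{KM},\qquad \|Z\|_\infty:=\max_x\sum_y|Z_{xy}|\leq KT .
\]
\end{assumption}

The last condition holds for a suitable $K$ if the total variation mixing time is $O(T)$.

\begin{assumption}[Observable]\label{a:obs}
We have $|f|\leq KT$, $\sum_{x,y}\pi_xP_{xy}|f(x,y)|\leq K$, and $\sigma^2\geq T/K$.
\end{assumption}

When $T=1$, this says that $f$ is bounded and its asymptotic variance does not vanish.

\begin{theorem}[Error of the fixed point]\label{thm:clt}
Under Assumptions~\ref{a:chain} and~\ref{a:obs}, consider a fixed design. With probability tending to one, $\hat P$ has a unique stationary vector. Moreover, $V$ has order $T/M$, and $(\hat\theta-\theta)/\sqrt V$ converges in distribution to $\mathcal N(0,1)$.
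\end{theorem}

For $0<\delta<1$, let $\mathcal P_\delta$ be the set of stochastic matrices $P'$ with $|P'_{xy}-P_{xy}|\leq\delta P_{xy}$ for all $x,y$. Primes mark quantities computed from $P'$. For an estimator $\tilde\theta$, which may use $P$, $\delta$, and the design, define
\[
\mathcal R_{\delta,B}(\tilde\theta)=\sup_{P'\in\mathcal P_\delta}\E_{P'}\min\bigl\{(\tilde\theta-\theta')^2,\ B^2T/M\bigr\}.
\]
A lower bound on this risk is also a lower bound on the worst-case mean squared error.

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
Under Assumptions~\ref{a:chain} and~\ref{a:obs}, consider an independent design. For every $\delta\in(0,1)$ and every integer $k\geq0$,
\[
\lim_{B\to\infty}\liminf_{M\to\infty}\ \inf_{\tilde\theta}\ \frac{\mathcal R_{\delta,B}(\tilde\theta)}{V_0+\dots+V_k}\geq1 .
\]
\end{theorem}

\begin{theorem}[Optimality and threshold]\label{thm:opt}
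Suppose Assumptions~\ref{a:chain} and~\ref{a:obs} hold.

(a) For a fixed design, every $\delta\in(0,1)$, and every $B_0>0$,
\[
\lim_{B\to\infty}\liminf_{M\to\infty}\inf_{\tilde\theta}\frac{\mathcal R_{\delta,B}(\tilde\theta)}V\geq1,
\qquad
\lim_{\delta'\to0}\limsup_{M\to\infty}\frac{\mathcal R_{\delta',B_0}(\hat\theta)}V\leq1 .
\]

(b) For an independent design with every $c_x\leq1$, and every $\delta\in(0,1)$,
\[
\frac MT\,\inf_{\tilde\theta}\sup_{P'\in\mathcal P_\delta}\E_{P'}(\tilde\theta-\theta')^2\to\infty .
\]
\end{theorem}

Throughout the proofs, $s=\sqrt{T/M}\to0$ and $\|h\|_\pi=\sum_x\pi_x|h(x)|$. Implied constants depend on $K$ and on fixed integers such as $k$. Assumption~\ref{a:chain} gives $\pi_x\leq K/M$ and $(P^j)_{xy}\leq K/M$ for $j\geq1$. The matrix $R=Z-I=ZP-\one\pi$ satisfies
\begin{equation}\label{eq:R}
R_{xy}=O(T/M),\qquad \|Rh\|_\infty=O(T)\|h\|_\pi .
\end{equation}

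\subsection{Two estimates that are uniform in the relaxation time}

\begin{lemma}[Gradient bound]\label{l:grad}
Let $(X,Y)$ have law $\pi_xP_{xy}$. For every function $u$,
\[
\E|u(Y)-u(X)|=O(1)\,\|(I-P)u\|_\pi .
\]
\end{lemma}

\begin{proof}
Put $U_0=u(X)$, $U_1=u(Y)$, and $b=\|(I-P)u\|_\pi$. Since $U_0$ and $U_1$ have the same law, each real $\gamma$ satisfies
\[
\E\bigl[|U_1-\gamma|-\operatorname{sign}(U_0-\gamma)(U_1-\gamma)\bigr]
=\E\bigl[\operatorname{sign}(U_0-\gamma)(U_0-U_1)\bigr]\leq b .
\]
Call $\gamma$ crossed if it lies in the closed interval between $U_0$ and $U_1$. The integrand on the left is nonnegative, and it is at least $|U_1-\gamma|$ when $\gamma$ is crossed. Thus
\begin{equation}\label{eq:cross}
\E\bigl[|U_1-\gamma|;\ \gamma\text{ is crossed}\bigr]\leq b .
\end{equation}

Choose a grid of $n\leq2K^3+2$ values of $u$, including the extremes, so that each open gap contains the values of at most $M/(2K^3)$ microstates. Let $r(\cdot)$ denote distance to the grid. Given $Y$, each value of $X$ has probability at most $K^3/M$. So if $U_1$ lies in a gap, then with conditional probability at least $1/2$ the value $U_0$ lies outside that gap and a grid point is crossed. By \eqref{eq:cross}, $\E r(U_0)=\E r(U_1)\leq2nb$.

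Round $U_0$ and $U_1$ to their nearest grid points. The rounded values differ by at most the total length of the gaps whose midpoints are crossed. A gap with midpoint $\gamma$ has length $2r(\gamma)\leq2|U_1-\gamma|+2r(U_1)$. Applying \eqref{eq:cross} at the midpoints gives $\E|U_1-U_0|\leq4nb+2n(b+2nb)$.
\end{proof}

Put $d_x=\sum_yP_{xy}|H(x,y)|$. Since $g=(I+R)(\bar f-\theta)$, Assumption~\ref{a:obs}, \eqref{eq:R}, and Lemma~\ref{l:grad} give
\begin{equation}\label{eq:H}
\|H\|_\infty=O(T),\qquad \sum_xd_x=O(M),\qquad \sum_xv_x=O(MT).
\end{equation}
Thus $\sigma^2$ has order $T$. Using $\pi P=\pi$ and writing $c_{\min}=\min_xc_x$, we also have
\begin{equation}\label{eq:Vm}
V_0\geq\frac{\sigma^2}{K^2M},\qquad V_m\leq\frac{K\sigma^2}{M}\,c_{\min}^{-m-1}.
\end{equation}
In particular, $V$ has order $s^2$ for a fixed design.

\begin{lemma}[Stability]\label{l:stab}
If $\delta$ is below a constant depending on $K$, every $P'\in\mathcal P_\delta$ satisfies
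\[
\pi'_x=(1+O(\delta))\pi_x,\quad \|Z'\|_\infty=O(T),\quad \|H'-H\|_\infty=O(\delta T),\quad \sum_x|v'_x-v_x|=O(\delta MT).
\]
\end{lemma}

\begin{proof}
The rows of $D=P'-P$ sum to zero, so Lemma~\ref{l:grad} gives $\|Du\|_\pi=O(\delta)\|(I-P)u\|_\pi$. For small $\delta$ it follows that
\begin{equation}\label{eq:compare}
\|(I-P)u\|_\pi\leq2\|(I-P')u\|_\pi .
\end{equation}
Since $\pi'_x\leq2K/M\leq2K^2\pi_x$, we get $(\pi'-\pi)h=\pi'DZh=O(\delta)\|h\|_\pi$. Taking $h$ to be an indicator proves the first claim.

If $(I-P')u=h$, then $u-\pi u=Z(I-P)u=h+Du+R(I-P)u$. Also $\|Du\|_\infty\leq\delta\|u-\pi u\|_\infty$. By \eqref{eq:R} and \eqref{eq:compare},
\begin{equation}\label{eq:osc}
\|u-\pi u\|_\infty\leq2\|h\|_\infty+O(T)\|h\|_\pi .
\end{equation}
For $u=Z'h_0$ we have $h=h_0-\pi'h_0$ and $\pi'u=\pi'h_0$, which gives the second claim.

Next let $b(x)=\sum_yD_{xy}H(x,y)$, so $|b(x)|\leq\delta d_x$. Subtracting the Poisson equations gives $(I-P')(g'-g)=b-(\theta'-\theta)$, and hence $\theta'-\theta=\pi'b=O(\delta)$. Now \eqref{eq:osc} gives the third claim. Lemma~\ref{l:grad} and \eqref{eq:compare} give $\sum_{x,y}P_{xy}|H'-H|=O(\delta M)$. The last claim follows from \eqref{eq:H} and
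\[
|v'_x-v_x|\leq\delta v_x+2\|H'-H\|_\infty\sum_yP_{xy}\bigl(|H(x,y)|+|H'(x,y)|\bigr).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

Let $W=\hat P-P$ and $\xi_x=\sum_y\hat P_{xy}H(x,y)$. The pairs $(W_{x\cdot},\xi_x)$ are independent and centered, and $\E\xi_x^2=v_x/c_x$. Every stationary vector of $\hat P$ satisfies $\hat\theta-\theta=\hat\pi\xi$. It also satisfies $\hat\pi(I-P+\one\pi)=\hat\pi W+\pi$, that is, $\hat\pi(I-WZ)=\pi$. Therefore, whenever $I-WZ$ is invertible, $\hat\pi$ is unique and
\begin{equation}\label{eq:ratio}
\hat\theta-\theta=\frac{\pi\adj(I-W-WR)\,\xi}{\det(I-W-WR)} .
\end{equation}
The matrix $W$ is not small, so we control both parts of this ratio through principal minors.

Call a random matrix $A$ \emph{admissible} if its row $x$ is a centered function of the segments from $x$, and
\[
\|A\|_*^2:=\sum_x\E\|A_{x\cdot}\|_\infty^2\leq\frac1{180K}.
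\]
Let $e_k(A)$ be the sum of the $k\times k$ principal minors of $W+A$.

\begin{lemma}[Principal minors]\label{l:minor}
For admissible $A$ and $\tilde A$,
\[
\sum_{k\geq0}1.21^k\,\E e_k(A)^2\leq32^K,\qquad
\E|e_k(A)-e_k(\tilde A)|^2=O(\|A-\tilde A\|_*^2)\quad\text{for fixed }k .
\]
\end{lemma}

\begin{proof}
A determinant is linear in each row, and the rows are independent and centered. Hence principal minors on different index sets $S$ are orthogonal, and so are the differences of corresponding minors.

The mean square of a determinant with independent rows depends only on the second moment matrices of the rows, and it is nondecreasing in each of them in the semidefinite order. Row $x$ of $W+A$ has second moment at most $\frac32\diag(Q_{x\cdot})+3\E A_{x\cdot}^\top A_{x\cdot}$. For an upper bound we may therefore replace $W+A$ by $\Gamma+\sqrt3A$, where $\Gamma$ is independent of $A$ and has independent centered Gaussian entries with variances $\frac32Q_{xy}$.

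Expand $\det(\Gamma+\sqrt3A)_S$ into orthogonal monomials in $\Gamma$. Up to sign, each coefficient is a minor of $\sqrt3A$ on some set $J$ of $j$ rows. Put $\beta_x=\E\|A_{x\cdot}\|_\infty^2$. By Hadamard's inequality, this coefficient has mean square at most $\prod_{x\in J}3j\beta_x\leq j!\prod_{x\in J}9\beta_x$. Comparison with the same expansion of a permanent gives
\[
\E\bigl[\det(W+A)_S\bigr]^2\leq\per\Sigma_S,\qquad \Sigma=\tfrac32Q+9\beta\one^\top .
\]
For $i\geq1$, the entries of $(\frac32Q)^i$ are at most $(3/4)^iK/M$. Thus its trace is at most $K(3/4)^i$, and $\one^\top(\frac32Q)^i(9\beta)\leq(3/4)^i/20$. The second bound also holds for $i=0$. Expanding $\Sigma^j$ yields $\tr\Sigma^j\leq K(3/4+1/20)^j=K(4/5)^j$. Decomposing permutations into cycles, we obtain for $0\leq\lambda<5/4$
\[
\sum_S\lambda^{|S|}\per\Sigma_S\leq\exp\Bigl(\sum_{j\geq1}\frac{\lambda^j}j\tr\Sigma^j\Bigr)\leq(1-4\lambda/5)^{-K}.
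\]
The choice $\lambda=1.21$ proves the first claim.

For the second claim, change the rows of each minor one at a time. Hadamard's inequality bounds the mean square of the difference on $S$ by
\[
O(1)\sum_{x\in S}\E\|A_{x\cdot}-\tilde A_{x\cdot}\|_\infty^2\prod_{z\in S\setminus\{x\}}\bigl(K/M+\beta_z+\tilde\beta_z\bigr).
\]
Summing over sets of size $k$ completes the proof.
\end{proof}

\begin{lemma}[Cycles and paths]\label{l:mom}
Let $p_k=\tr W^k$ and $u_m=s^{-1}\pi W^m\xi$.

(a) For each $k\geq1$, $\limsup_M\E p_k^2\leq(2kK+4K^2)2^{-k}$.

(b) Along a subsequence on which $V_m/s^2\to a_m$ for every $m$, the variables $u_m$ converge jointly to independent $\mathcal N(0,a_m)$ variables.
\end{lemma}

\begin{proof}
Any $l$ given microstates all occur as endpoints of segments from $x$ with probability at most $(K^2/M)^l$. Also $|W_{xy}|\leq1$, and $|W_{xy}|\leq K/M$ if $y$ is not such an endpoint. So for distinct $y_1,\dots,y_r$ and exponents $n_l\geq1$,
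\begin{equation}\label{eq:row}
\E\prod_{l=1}^r|W_{xy_l}|^{n_l}=O(M^{-r}),
\qquad
\E|W_{xy}|^n=c_x^{1-n}P_{xy}+O(M^{-2})\quad(n\geq2).
\end{equation}
We expand each moment as a sum over walks and group the terms by the pattern of coincidences among their vertices. There are finitely many patterns, and each expectation factors over the distinct vertices.

(a) In a pair of closed walks, each vertex has $r\geq1$ distinct successors. After summing over its location, it contributes $O(M^{1-r})$. Only patterns with $r=1$ at every vertex survive. Each walk then winds around a simple cycle whose length $d$ divides $k$, and the two cycles are equal or disjoint. Since $c_x\geq2$ and $\tr P^d\leq K$, equal cycles contribute at most $\sum_{d\leq k}dK2^{d-2k}\leq2kK2^{-k}$ in the limit. For disjoint cycles, the expectation vanishes unless each is traversed at least twice. They contribute at most $(\sum_{d\leq k/2}K2^{d-k})^2\leq4K^22^{-k}$.

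(b) Put $\zeta=\xi/(Ms)$. By \eqref{eq:H}, $|\zeta_x|=O(s)$ and $\sum_x\E\zeta_x^2=O(1)$. We have
\[
u_m=\sum_{x_0,\dots,x_m}M\pi_{x_0}W_{x_0x_1}\cdots W_{x_{m-1}x_m}\zeta_{x_m}.
\]
In a joint moment, consider a vertex with $r$ distinct successors at which $n$ walks end. If $r\geq1$, it contributes $O(M^{1-r}s^n)$. If $r=0$, it contributes zero for $n=1$ and $O(s^{n-2})$ for $n\geq2$. So a pattern survives only if each vertex has $(r,n)=(1,0)$ or $(0,2)$. By centering, each edge must also be used at least twice.

In such a pattern, each walk follows unique successors to a terminal vertex and is therefore self-avoiding. Walks that meet have the same terminal vertex, and exactly two walks end there. Since each edge is used twice, these two walks coincide. The surviving patterns are thus the pairings of walks of equal length, with different pairs disjoint.

By \eqref{eq:row}, a pair of length $m$ contributes $V_m/s^2+o(1)$. Here we may drop the requirement that vertices be distinct: identifying two terminal vertices costs a factor $O(s^2)$, and any other identification costs $O(1/M)$. The limiting moments are those of independent Gaussians, which proves the claim.
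\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
First we show that $\|WR\|_*\to0$. Let $J(x,y)=\|Z_{y\cdot}-Z_{x\cdot}\|_1\leq2KT$. Since $(I-P)Z=I-\one\pi$, applying Lemma~\ref{l:grad} to each column of $Z$ gives $\sum_{x,y}\pi_xP_{xy}J(x,y)=O(1)$. Since $R=ZP-\one\pi$, we have $\|R_{y\cdot}-R_{x\cdot}\|_\infty\leq KJ(x,y)/M$. Row $x$ of $WR$ is a centered average of such differences, so
\[
\|WR\|_*^2\leq\frac{4K^2}{M^2}\sum_{x,y}P_{xy}J(x,y)^2=O(T/M).
\]

For $A\in\{0,WR\}$, define the polynomials
\[
F_A(\lambda)=\det\bigl(I-\lambda(W+A)\bigr),\qquad
G_A(\lambda)=s^{-1}\pi\adj\bigl(I-\lambda(W+A)\bigr)\xi .
\]
By \eqref{eq:H}, $\|\xi\pi/s\|_*=O(1)$. Choose a constant $t>0$ so small that $A+t\xi\pi/s$ is admissible for large $M$. The matrix determinant lemma gives
\[
\det\bigl(I-\lambda(W+A+t\xi\pi/s)\bigr)=F_A(\lambda)-t\lambda G_A(\lambda).
\]
By Lemma~\ref{l:minor}, the $k$th coefficients of $F_A$ and $G_A$ have $L^2$ norm $O(1.1^{-k})$, uniformly in $k$ and $M$. Each fixed coefficient of $F_{WR}-F_0$ and $G_{WR}-G_0$ tends to zero in $L^2$. Hence both differences tend to zero at $\lambda=1$.

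Given any subsequence, pass to a further one along which all ratios $V_m/s^2$ converge, and along which the $p_k$, the $u_m$, and the coefficients of $F_0$ and $G_0$ converge jointly in distribution. The coefficient bounds show that the limiting series $F,G$ converge for $|\lambda|<1.1$ and that $(F_0(1),G_0(1))$ converges to $(F(1),G(1))$. The formal power series identities
\[
F_0(\lambda)=\exp\Bigl(-\sum_{k\geq1}\frac{p_k\lambda^k}k\Bigr),\qquad
G_0(\lambda)=F_0(\lambda)\sum_{m\geq0}u_m\lambda^m
\]
pass to the limit, since each coefficient involves finitely many variables. By Lemma~\ref{l:mom}, \eqref{eq:Vm}, and Fatou's lemma, both limiting sums converge almost surely for $|\lambda|<\sqrt2$. Consequently $F(1)\neq0$ almost surely, and $G(1)/F(1)$ has law $\mathcal N(0,\sum_ma_m)$.

It follows that $I-WZ$ is invertible with probability tending to one. By \eqref{eq:ratio}, $(\hat\theta-\theta)/s$ converges to $\mathcal N(0,\sum_ma_m)$. By \eqref{eq:Vm}, $V/s^2\to\sum_ma_m>0$. The original subsequence was arbitrary, so the theorem follows.
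\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We show that the error of any accurate estimator is correlated with statistics that count segments fitting end to end. Let the data come from $P'\in\mathcal P_\eta$ with $\eta\leq1/2$. On the support of $P$, define
\[
h_z(x,y)=\frac{P_{xy}}{P'_{xy}}\bigl(1_{y=z}-P_{xz}\bigr),\qquad h_*(x,y)=\frac{P_{xy}}{P'_{xy}}H(x,y).
\]
These functions have mean zero when $y$ is drawn from $P'_{x\cdot}$. For functions $a_1,\dots,a_j$ on microstates, set
\[
S[a_1,\dots,a_j]=\sum_{\substack{i_1,\dots,i_j\\ \text{distinct}}}\
\prod_{l=1}^j\frac{a_l(X_{i_l})}{c_{X_{i_l}}}\
\prod_{l=1}^{j-1}h_{X_{i_{l+1}}}(X_{i_l},Y_{i_l})\ h_*(X_{i_j},Y_{i_j}).
\]

\begin{lemma}[Path statistics]\label{l:path}
(a) Statistics with different $j$ are orthogonal, and $\E_{P'}S[a_1,\dots,a_j]^2=O(MT)\prod_l\|a_l\|_\infty^2$.

(b) Suppose that $\sum_yP'_{xy}r(x,y)=0$ for every $x$. The bound in (a) holds with an extra factor $\|r\|_\infty^2$ if each summand is multiplied by
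\[
\sum_{i_0\notin\{i_1,\dots,i_j\}}1_{X_{i_0}=X_{i_1}}\,r(X_{i_0},Y_{i_0}).
\]

(c) If $a_1(x)=M\pi_x$ and $|a_l|\leq1$ for $l\geq2$, then
\[
\E_{P'}S[a_1,\dots,a_j]^2\leq(1-\eta)^{-j}M^2V_{j-1}+O(T^2).
\]
\end{lemma}

\begin{proof}
Given all starting points, each summand is a product of independent centered factors. Summands that use different sets of segments are therefore orthogonal. Given a starting point $x$,
\[
\E h_z^2\leq\frac{P_{xz}}{1-\eta},\qquad \E h_*^2\leq\frac{v_x}{1-\eta}.
\]
Since $\sum_i\rho_i(x)=c_x$, the mean squares of the summands add up to at most
\begin{equation}\label{eq:diag}
(1-\eta)^{-j}\sum_{x_1,\dots,x_j}\prod_{l=1}^j\frac{a_l(x_l)^2}{c_{x_l}}\prod_{l=1}^{j-1}P_{x_lx_{l+1}}\ v_{x_j}.
\end{equation}
Each set of segments has $j!$ orderings, so (a) follows from \eqref{eq:H}. The same argument with $j+1$ segments proves (b), because the sum over $i_0$ contributes at most $K\|r\|_\infty^2$.

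In (c), expression \eqref{eq:diag} is at most $(1-\eta)^{-j}M^2V_{j-1}$. It remains to bound products of two different orderings of one set. Given a starting point,
\[
\E|h_zh_{z'}|=O\bigl(M^{-1}1_{z=z'}+M^{-2}\bigr),\qquad \E|h_zh_*|=O(T/M).
\]
If the orderings end with different segments, two factors are $O(T/M)$ and the others are $O(1/M)$. The sum over the $M^j$ starting points is $O(T^2)$. If they end with the same segment, some other segment has different successors in the two orderings. This gains a factor $1/M$, and the sum is $O(M^{-1}\sum_xv_x)=O(T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use a large parameter $\Lambda$, a small parameter $\epsilon$, and the truncation level $B$. In this proof, $O(\cdot)$ may depend on $K,k,\Lambda$ but not on $\epsilon$ or $B$. The notation $o(\cdot)$ refers to $M\to\infty$ with all parameters fixed. Both are uniform over estimators. Note that $Ms=\sqrt{MT}$ and $T=o(Ms)$.

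\emph{The prior.} Give each microstate independent labels $\omega^1_x,\dots,\omega^k_x$ with density proportional to $1/\cosh\omega$. For $1\leq\ell\leq k$, put
\[
\psi^\ell_x=\tanh\omega^\ell_x,\qquad \chi^\ell_x=\Lambda\tanh(\omega^\ell_x/\Lambda),\qquad
\alpha^\ell_x=\frac{\partial\chi^\ell_x}{\partial\omega^\ell_x}\in(0,1],
\]
and put $\psi^0_x=M\pi_x$. The mean $\kappa=\E\alpha^\ell_x$ tends to one as $\Lambda\to\infty$. For smooth bounded $\Psi$ with bounded derivative, integration by parts gives
\begin{equation}\label{eq:stein}
\E[\psi^\ell_x\Psi]=\E[\partial\Psi/\partial\omega^\ell_x].
\end{equation}
Set $\Delta_0=1$, and recursively $\delta_\ell=\epsilon\Delta_{\ell-1}$ and $\Delta_\ell=\delta_1\cdots\delta_\ell$. Let $t_0,\dots,t_k$ be independent and uniform on $[-\epsilon\Delta_k/T,\epsilon\Delta_k/T]$. Define
\[
P'_{xy}=P_{xy}\Bigl\{1+\frac1{c_x}\sum_{\ell=1}^k\delta_\ell\psi^{\ell-1}_x\bigl(\chi^\ell_y-(P\chi^\ell)_x\bigr)+\frac1{c_x}\sum_{m=0}^kt_m\psi^m_xH(x,y)\Bigr\}.
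\]
This matrix lies in $\mathcal P_\eta$ with $\eta=O(\epsilon)$. We take $\epsilon$ so small that $\eta\leq\delta$ and Lemmas~\ref{l:stab} and~\ref{l:path} apply. Differentiation gives
\begin{equation}\label{eq:dP}
\frac1{P'_{xy}}\frac{\partial P'_{xy}}{\partial\omega^\ell_z}
=\delta_\ell\frac{\psi^{\ell-1}_x}{c_x}\alpha^\ell_z\,h_z(x,y)+1_{x=z}\,r^\ell(x,y).
\end{equation}
The function $r^\ell$ comes from differentiating $\psi^\ell_x$, so it is centered under $P'_{x\cdot}$. It carries the coefficients $t_\ell$ and, if $\ell<k$, $\delta_{\ell+1}$. Hence $\|r^\ell\|_\infty=O(\epsilon\Delta_\ell)$.

For a derivative $\partial$ in any parameter, put $b(x)=\sum_y\partial P'_{xy}H'(x,y)$. Differentiating the stationarity and Poisson equations gives
\begin{equation}\label{eq:deriv}
\partial\pi'=\pi'(\partial P')(I+R'),\qquad \partial\theta'=\pi'b,\qquad \partial g'=b+R'b+\text{constant}.
\end{equation}
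By Lemma~\ref{l:stab}, the entries of $R'=Z'P'-\one\pi'$ are $O(T/M)$. For $\partial=\partial/\partial\omega^\ell_z$, equation \eqref{eq:dP} gives $\sum_y|\partial P'_{xy}|=O(M^{-1}+1_{x=z})$. In that case,
\begin{equation}\label{eq:b}
b(x)=O(T/M+T1_{x=z}),\qquad \partial\theta'=O(T/M),\qquad \|R'b\|_\infty=O(T^2/M).
\end{equation}

\emph{Step 1: the response of the target.} We claim that for $0\leq m\leq k$,
\begin{equation}\label{eq:signal}
\E\frac{\partial\theta'}{\partial t_m}=\Delta_m\bigl(\kappa^mMV_m+O(\epsilon T)\bigr)+o(T).
\end{equation}
Fix $m$ and define vectors $q^m,\dots,q^0$ by
\[
q^m_x=\frac1{c_x}\sum_yP_{xy}H(x,y)H'(x,y),\qquad q^{\ell-1}=Q\diag(\alpha^\ell)\,q^\ell .
\]
Then $\sum_x|q^\ell_x|=O(MT)$, and $\partial\theta'/\partial t_m=\sum_x\pi'_x\psi^m_xq^m_x=O(T)$.

Since $H$ is centered in $y$, we have $\partial q^m_x=c_x^{-1}\sum_yP_{xy}H(x,y)\,\partial g'(y)$. By \eqref{eq:deriv} and \eqref{eq:b}, its value for any label is $O((1+d_x)T^2/M)$. For $\ell<m$, the vector $q^\ell$ is obtained from $q^m$ by a matrix with entries $O(1/M)$ that does not involve $\omega^\ell$. Thus for $1\leq\ell\leq m$,
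\[
\sum_z\pi'_z\,\bigl|\partial q^\ell_z/\partial\omega^\ell_z\bigr|=O(T^2/M).
\]
The vector $\pi'\,\partial P'/\partial\omega^\ell_z$ has $\ell^1$ norm $O(1/M)$. So \eqref{eq:dP} and \eqref{eq:deriv} give
\[
\frac{\partial\pi'_z}{\partial\omega^\ell_z}=\delta_\ell\alpha^\ell_z\sum_x\pi'_x\psi^{\ell-1}_xQ_{xz}+O(T/M^2).
\]
Applying \eqref{eq:stein}, we find
\[
\E\sum_z\pi'_z\psi^\ell_zq^\ell_z=\delta_\ell\,\E\sum_x\pi'_x\psi^{\ell-1}_xq^{\ell-1}_x+O(T^2/M).
\]
Iteration yields $\E\,\partial\theta'/\partial t_m=\Delta_m\E\sum_x\pi'_xM\pi_xq^0_x+o(T)$. By Lemma~\ref{l:stab} and \eqref{eq:H}, replacing $\pi'$ by $\pi$ and $q^m$ by $C^{-1}v$ changes the last sum by $O(\epsilon T)$. Each of the independent layers $\alpha^1,\dots,\alpha^m$ then appears exactly once, so the expectation becomes $\kappa^mMV_m$. This proves \eqref{eq:signal}.

\emph{Step 2: the response of the estimator.} From now on, $\E$ averages over the prior and the data. Given an estimator $\tilde\theta$, put
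\[
\Phi=B\tanh\Bigl(\frac{\tilde\theta-\theta'}{Bs}\Bigr),\qquad \nu=\frac{V_0+\dots+V_k}{s^2}.
\]
Then $\E\Phi^2\leq\mathcal R_{\delta,B}(\tilde\theta)/s^2$. By \eqref{eq:Vm}, $\nu$ is bounded above and below by positive constants. If $\E\Phi^2>\nu$ there is nothing to prove, so assume $\E\Phi^2\leq\nu$.

The derivative of the log likelihood in $t_m$ is $S[\psi^m]$. Therefore
\[
\frac{\partial}{\partial t_m}\E_{P'}\Phi=\E_{P'}\bigl[\Phi S[\psi^m]\bigr]-\frac1s\frac{\partial\theta'}{\partial t_m}\,\E_{P'}\Bigl[1-\frac{\Phi^2}{B^2}\Bigr].
\]
Since $|\Phi|\leq B$, the average of the left side over $t_m$ has magnitude at most $BT/(\epsilon\Delta_k)=o(Ms)$. Together with \eqref{eq:signal}, this gives
\begin{equation}\label{eq:first}
\frac{\E\bigl[\Phi S[\psi^m]\bigr]}{\Delta_mMs}=\kappa^m\frac{V_m}{s^2}+O\Bigl(\epsilon+\frac1{B^2\Delta_k}\Bigr)+o(1).
\end{equation}

\emph{Step 3: exchanging labels for segments.} For $0\leq\ell\leq m$, write $S_{\ell,m}=S[\psi^\ell,\alpha^{\ell+1},\dots,\alpha^m]$, so that $S_{m,m}=S[\psi^m]$. For $\ell\geq1$, linearity in the first argument and \eqref{eq:stein} give
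\[
\E[\Phi S_{\ell,m}]=\sum_z\E\,\frac{\partial}{\partial\omega^\ell_z}\E_{P'}\bigl[\Phi\,S[1_z,\alpha^{\ell+1},\dots,\alpha^m]\bigr].
\]
Consider one summand of $S$. For the segments it uses, the likelihood factors $P'_{xy}$ cancel the denominators in $h_z$ and $h_*$. The derivative therefore acts only on $\Phi$ and on the likelihood factors of the unused segments. By \eqref{eq:dP}, three terms result after summing over $z$.
\begin{enumerate}
\item The first part of \eqref{eq:dP} adds a segment at the front of the path. It contributes exactly $\delta_\ell\E[\Phi S_{\ell-1,m}]$.
\item The second part gives $\Phi$ times a statistic of the form in Lemma~\ref{l:path}(b), with $r=r^\ell$. By Cauchy--Schwarz, it contributes $O(\epsilon\Delta_\ell Ms)$.
\item Differentiating $\Phi$ gives $-(1-\Phi^2/B^2)\,S[a,\alpha^{\ell+1},\dots,\alpha^m]$, where $a(z)=s^{-1}\partial\theta'/\partial\omega^\ell_z$. By \eqref{eq:b}, $a=O(s)$. By Lemma~\ref{l:path}(a), this term contributes $o(Ms)$.
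\end{enumerate}
Dividing by $\Delta_\ell Ms$, we obtain
\[
\frac{\E[\Phi S_{\ell,m}]}{\Delta_\ell Ms}=\frac{\E[\Phi S_{\ell-1,m}]}{\Delta_{\ell-1}Ms}+O(\epsilon)+o(1).
\]

\emph{Step 4: conclusion.} Let $U=(Ms)^{-1}\sum_{m=0}^kS_{0,m}$. Step 3 and \eqref{eq:first} bound its correlation with $\Phi$, and Lemma~\ref{l:path}(a) and (c) bound its second moment:
\[
\E[\Phi U]\geq\kappa^k\nu-O\Bigl(\epsilon+\frac1{B^2\Delta_k}\Bigr)-o(1),\qquad
\E U^2\leq\nu+O(\epsilon)+o(1).
\]
By Cauchy--Schwarz, $\E\Phi^2\geq(\E[\Phi U])^2/\E U^2$. Given $\gamma>0$, choose $\Lambda$ large, then $\epsilon$ small, and then $B$ large. For all sufficiently large $M$, every estimator satisfies $\E\Phi^2\geq(1-\gamma)\nu$. This proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

\begin{proof}
(a) By \eqref{eq:Vm}, $\sum_{m>k}V_m\leq K^32^{-k}V$. The first inequality follows from Theorem~\ref{thm:lower} by letting $k\to\infty$.

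For the second inequality, fix a small $\delta'$ and take any sequence $P'\in\mathcal P_{\delta'}$. By Lemma~\ref{l:stab}, this sequence satisfies Assumptions~\ref{a:chain} and~\ref{a:obs} with a larger constant $K$. The same lemma gives, uniformly in $m$,
\[
V'_m\leq(1+O(\delta'))(1+\delta')^m\bigl(V_m+O(\delta'2^{-m}s^2)\bigr).
\]
Summing and using \eqref{eq:Vm}, we get $V'\leq(1+O(\delta'))V$. The loss divided by $s^2$ is a bounded continuous function of $(\hat\theta-\theta')/s$. Theorem~\ref{thm:clt} therefore bounds the expected loss by $V'+o(s^2)$. Choosing a sequence that nearly attains the supremum in $\mathcal R_{\delta',B_0}(\hat\theta)$ proves the claim.

(b) If every $c_x\leq1$, then $V_m\geq\pi P^mv/(KM)\geq T/(K^2M)$ for every $m$. By Theorem~\ref{thm:lower}, the quantity in (b) has limit inferior at least $(k+1)/K^2$ for every $k$.
\end{proof}

\end{document}
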